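\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}{Assumption}

\begin{document}
\title{A short proof, and a correction, of the generalisation bound for
minimum norm interpolators in the ridge function model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caron and Chr\'etien \cite{CC} stated a finite sample bound on the prediction
error of the minimum norm interpolator in the ridge function model, with
covariates $X_i=AZ_i$ and isotropic subGaussian $Z_i$. Their argument rests on
the continuous Newton method and on a block pseudo-inverse computation. We
replace these by the mean value theorem in one variable and one orthogonal
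projection. For isotropic designs, and for invertible $A$ with bounded condition
number, this proves their theorem with two of its four error terms removed and
without assuming that an interpolator exists. For arbitrary $A$ the theorem as
printed is false, already in the linear model, and we give a counterexample. Our
short proof yields a corrected bound for every $A$, and the counterexample shows
that neither of the two corrections can be omitted.
\end{abstract}

\section{Introduction}

A model with more parameters than observations can fit noisy data exactly and
still predict reasonably well \cite{BHMM}. For linear regression, the risk of
the minimum norm interpolator is now understood in detail
\cite{BLLT,BHX,CL,HMRT}. Caron and Chr\'etien \cite{CC} studied the non-linear
model
\begin{align}
  Y_i=f(X_i^\top\theta^*)+\varepsilon_i,\qquad X_i=AZ_i\in\mathbb R^p,
  \qquad i=1,\ldots,n,
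\end{align}
where $f$ is a known strictly monotonic function, together with the empirical
risk
\begin{align}
  \hat R_n(\theta)=\frac1n\sum_{i=1}^n\ell\big(Y_i-f(X_i^\top\theta)\big).
\end{align}
Their main result, \cite[Theorem 3.1]{CC}, bounds the error of the minimum norm
interpolator at a new point when $p>n$. It relies on \cite[Theorem 2.2]{CC},
which locates a stationary point of $\hat R_n$ near $\theta^*$ by means of
Neuberger's theorem \cite{Neu}.

The present paper treats both steps directly. Interpolation consists of $n$
scalar equations, one for each number $X_i^\top\theta$. The mean value theorem
shows that the $i$-th equation has a solution within a constant multiple of
$|\varepsilon_i|$ of $X_i^\top\theta^*$. What remains is a linear system, whose
least norm solution is an orthogonal projection of any other solution. The whole
proof is in Appendices \ref{app:dist} and \ref{app:gen}. Its only non-elementary
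ingredient is the classical bound on the least singular value of a subGaussian
matrix, which \cite{CC} also quotes and which defines the constants in the
statement.

We do not prove \cite[Theorem 3.1]{CC} for all the matrices $A$ that it allows,
because it is false in that generality (Proposition \ref{prop:counter}). We
prove it for $A=I_p$ and for well-conditioned $A$ (Corollary \ref{cor:printed}),
as a consequence of a corrected statement valid for every $A$ (Theorem
\ref{thm:gen}). The underparametrised case of \cite{CC} plays no role in the
main result and is not considered here.

\section{Distance from the true parameter to the interpolators}

\subsection{Statistical model}

\textbf{Notation.} We write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values
of a matrix $M$, and $M^\dagger$ for its pseudo-inverse. As in \cite{CC,V},
$\|\zeta\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\mathbb E|\zeta|^k)^{1/k}$, and the
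$\psi_2$-norm of a random vector is the supremum of those of its marginals along
unit vectors. The $n\times p$ matrices $Z$ and $X=ZA^\top$ have rows $Z_i^\top$
and $X_i^\top$. We denote by $\Pi$ the orthogonal projection onto the range of
$A^\top$, and we put
\[
  \kappa=\frac{s_1(A)}{s_{\operatorname{rank}A}(A)},\qquad
  \kappa_n(A)=\frac{s_1(A)}{s_n(A)}.
\]

\begin{assump}\label{as:f}
The function $f$ is strictly monotonic with $|f'|\le C_{f'}$. The derivative
$\ell'$ is $C_{\ell''}$-Lipschitz and $\ell'(0)=0$. We set $L=C_{\ell''}C_{f'}$.
\end{assump}

\begin{assump}\label{as:Z}
The matrix $A\in\mathbb R^{p\times p}$ has rank at least $n$. The vectors
$Z_1,\ldots,Z_{n+1}$ are independent, with $\mathbb E[Z_iZ_i^\top]=I_p$,
$\|Z_i\|_2=\sqrt p$ and $\|Z_i\|_{\psi_2}\le K_Z$. The test point is
$X_{n+1}=AZ_{n+1}$, and $Z_{n+1}$ is independent of the training sample.
\end{assump}

\begin{assump}\label{as:eps}
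The errors are independent and $\|\varepsilon_i\|_{\psi_2}\le K_\varepsilon$,
where $K_\varepsilon>0$.
\end{assump}

Let $C_{K_Z}$ and $c_{K_Z}$ be the constants of Theorem \ref{thm:V}. Fix
$\alpha\in(0,1)$, $\delta>0$ and $C\ge1$. We assume throughout that
$C_{K_Z}^2n<(1-\alpha)^2p$, and define
\begin{align}\label{eq:r}
  \rho=(1-\alpha)\sqrt p-C_{K_Z}\sqrt n>0,\qquad
  r=\frac{6\sqrt C\,LK_\varepsilon\sqrt n}{\delta\rho}.
\end{align}
This is the radius used in \cite{CC}. There, $C$ is the constant in the
inequality $\|\sum\zeta_i\|_{\psi_2}^2\le C\sum\|\zeta_i\|_{\psi_2}^2$ for
independent centred variables, so it is indeed at least $1$.

\begin{assump}\label{as:curv}
Almost surely, for all $i\le n$ and all $\theta$ with
$\|A^\top(\theta-\theta^*)\|_2\le r$, the derivatives below exist and
\[
  \big|\ell''(Y_i-f(X_i^\top\theta))\,f'(X_i^\top\theta)^2
  -\ell'(Y_i-f(X_i^\top\theta))\,f''(X_i^\top\theta)\big|\ge\delta .
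\]
\end{assump}

These are hypotheses of \cite{CC}, in the form in which its proofs use them. The
bounds on $f'$ and $\ell''$ serve there as Lipschitz constants. The ball in
Assumption \ref{as:curv} is displayed there in the variable $\theta$, but is
applied in the variable $A^\top\theta$ (see \cite[Section A.2]{CC}). The
displayed form implies ours whenever $s_p(A)\ge1$, in particular for $A=I_p$, and
our counterexamples satisfy both forms.

We call $\theta$ an \emph{interpolator} if $f(X_i^\top\theta)=Y_i$ for all
$i\le n$. This is the meaning given to $\hat R_n(\theta)=0$ in
\cite[Section B.1]{CC}. Since $\ell'(0)=0$, an interpolator is a stationary point
of $\hat R_n$.

\subsection{Distance to the interpolators via the mean value theorem}

Put $q=\mathbb P\big(s_n(Z\Pi)<\rho\big)$. If $A$ is invertible then $\Pi=I_p$,
and Theorem \ref{thm:V} with $u=\alpha\sqrt p$ gives
\begin{align}\label{eq:q}
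  q\le2\exp(-c_{K_Z}\alpha^2p).
\end{align}

\begin{theo}[Overparametrised setting]\label{thm:dist}
Under Assumptions \ref{as:f}--\ref{as:curv}, with probability at least
$1-q-e^{-n/2}$ there exists an interpolator $\hat\theta$ such that
\[
  \|A^\top(\hat\theta-\theta^*)\|_2\le r/2 .
\]
\end{theo}
\begin{proof}
See Appendix \ref{app:dist}.
\end{proof}

\subsection{Discussion of the result}

For invertible $A$, Theorem \ref{thm:dist} gives \cite[Theorem 2.2]{CC} with the
same probability and half the radius. It also shows that the stationary point
interpolates, which \cite[Theorem 3.1]{CC} takes as a hypothesis. The errors need
not be centred or independent of the design. In the linear model, where $f(z)=z$
and $\ell(z)=z^2/2$, Assumptions \ref{as:f} and \ref{as:curv} always hold with
$C_{f'}=C_{\ell''}=\delta=1$.

\section{Generalisation of the least norm interpolator}

Let $\hat\theta^\circ$ be the interpolator of least Euclidean norm, and let
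\[
  \Delta=\big|f(X_{n+1}^\top\hat\theta^\circ)-f(X_{n+1}^\top\theta^*)\big| .
\]

\subsection{Main result}

\begin{theo}\label{thm:gen}
Let Assumptions \ref{as:f}--\ref{as:curv} hold and let $t>0$. With probability at
least
\[
  1-q-e^{-n/2}-2\exp\Big(-\frac{t^2}{18K_Z^2\kappa^2}\Big),
\]
the interpolator $\hat\theta^\circ$ exists and
\begin{align}\label{eq:main}
  \Delta\le C_{f'}\big(tK_Z\|A^\top\theta^*\|_2+t\,r\big).
\end{align}
\end{theo}
\begin{proof}
See Appendix \ref{app:gen}.
\end{proof}

In our notation, \cite[Theorem 3.1]{CC} asserts that, for $t,\tau>0$, the
inequality
\begin{align}\label{eq:CC}
  \Delta\le C_{f'}\Big(|\varepsilon_{n+1}|+tK_Z\|A^\top\theta^*\|_2
  +\sqrt{\tau(n/p)\log n}+t\,r\Big)
\end{align}
holds with probability at least $1-F$. Here, with absolute constants $c,C'>0$,
\begin{align}\label{eq:F}
  F={}&2e^{-c_{K_Z}\alpha^2p}+e^{-n/2}+e^{-c_{K_Z}t^2}+e^{-t^2/2}
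  +4e^{-c_{K_Z}\alpha p}+e^{-cC'^2n}\notag\\
  &+2\exp\Big(-\frac{\tau\log(n)\,\rho^2/p}
  {8K_Z^2C'^2K_\varepsilon^2\kappa_n(A)^2}\Big).
\end{align}
The constant $c_{K_Z}$ is left unspecified in \cite{CC}, and Theorem \ref{thm:V}
remains true when it is decreased.

\begin{cor}[The statement of Caron and Chr\'etien]\label{cor:printed}
Let Assumptions \ref{as:f}--\ref{as:curv} hold, with $A$ invertible and
$\kappa\le\kappa_0$. Put $B=18K_Z^2\kappa_0^2$ and take $c_{K_Z}\le e^{-B}/(2B)$.
Then, for all $t,\tau>0$, inequality \eqref{eq:CC} holds with probability at
least $1-F$. In particular, for $A=I_p$ it holds with constants $C_{K_Z},c_{K_Z}$
that depend on $K_Z$ alone.
\end{cor}
\begin{proof}
If $t^2\le2B$, then $F\ge(1-2Bc_{K_Z})+e^{-B}\ge1$ and there is nothing to prove.
If $t^2>2B$, then $2e^{-t^2/B}\le e^{-t^2/(2B)}\le e^{-c_{K_Z}t^2}$. Since
\eqref{eq:main} implies \eqref{eq:CC}, the claim follows from Theorem
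\ref{thm:gen} and \eqref{eq:q}.
\end{proof}

\subsection{The case of ill-conditioned linear models}

The probability in Theorem \ref{thm:gen} departs from \eqref{eq:F} in two
respects: the tail in $t$ involves $\kappa$, and \eqref{eq:q} is claimed only for
invertible $A$. We now show that both changes are needed. Consider the linear
model with
\begin{align}\label{eq:design}
  A=\operatorname{diag}(I_n,\eta I_{p-n}),\quad 0\le\eta\le1,
  \qquad Z_i=(w_i,v_i).
\end{align}
All the vectors $w_i\in\mathbb R^n$ and $v_i\in\mathbb R^{p-n}$ are independent,
and uniform on the centred spheres of radii $\sqrt n$ and $\sqrt{p-n}$. Such
spherical vectors are isotropic, with $\psi_2$-norm bounded by an absolute
constant \cite[Section 5.2.5]{V}. Hence Assumption \ref{as:Z} holds with an
absolute constant $K_Z$. Moreover $\kappa_n(A)=1$. Almost surely $Z$ and $X$ have
rank $n$, so interpolators exist and every stationary point of $\hat R_n$ is one.
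The two models below therefore satisfy all the hypotheses of
\cite[Theorem 3.1]{CC}.

\begin{prop}\label{prop:counter}
Fix $\alpha\in(0,1)$, $\gamma\in(0,1/2)$, $\tau=1$, and any positive values of
$C,C',c,C_{K_Z},c_{K_Z}$. There exist $n$, $\lambda>0$ and $t_0>0$ such that, for
all large $p$ and all $0\le\eta\le\lambda/\sqrt p$,
\[
  F\le\gamma\qquad\text{and}\qquad
  \mathbb P\big(\text{\eqref{eq:CC} holds}\big)\le\gamma
\]
in each of the following models with design \eqref{eq:design}.
\begin{itemize}
\item[(a)] Pure noise: $\theta^*=0$, the errors are standard Gaussian and
independent of the design, $K_\varepsilon=1$ and $t=\sqrt{p/n}$.
\item[(b)] Pure signal: $\eta>0$, $\theta^*=(0,\ldots,0,1/\eta)$, the errors
vanish, $K_\varepsilon=\eta$ and $t=t_0$.
\end{itemize}
In case (b), the same is true if $\kappa_n(A)$ is replaced by $\kappa$ in
\eqref{eq:F}.
\end{prop}
\begin{proof}
See Appendix \ref{app:counter}.
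\end{proof}

This has three consequences.
\begin{itemize}
\item The printed theorem fails even for invertible $A$. By (b), it is not
repaired by writing $\kappa$ in place of $\kappa_n(A)$.
\item In Theorem \ref{thm:gen}, $\kappa$ cannot be replaced by a function of
$\kappa$ that is $o(\kappa)$. Indeed, (a) with $\eta=\lambda/\sqrt p$ has
$t=(\lambda/\sqrt n)\kappa$ and $\kappa\to\infty$ as $p\to\infty$. The probability
guaranteed for \eqref{eq:main} would then tend to $1-e^{-n/2}\ge1-\gamma>\gamma$.
\item For singular $A$, the term $q$ cannot be replaced by the right-hand side of
\eqref{eq:q}. Case (a) with $\eta=0$, where $\kappa=1$, gives the same
contradiction.
\end{itemize}

\subsection{Comparison with previous results}

The proof in \cite{CC} solves a Newton equation for $\hat R_n$ and applies
Neuberger's theorem. It then introduces a second interpolator that also involves
the test point, expands it by a block pseudo-inverse formula, and controls a
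random quadratic form in the noise. We need none of these steps. The terms
$|\varepsilon_{n+1}|$ and $\sqrt{\tau(n/p)\log n}$ in \eqref{eq:CC} come from the
second interpolator and disappear with it.

One step of that proof which fails for general $A$ is the inequality
$s_n(X)\ge s_n(A)s_n(Z)$, used in \cite[Section B.5]{CC}. In Proposition
\ref{prop:counter} its left-hand side is at most
$\|X_1\|_2\le\sqrt{n+\lambda^2}$, while its right-hand side is of order $\sqrt p$.

Several of our ingredients are known. The projection identity of Appendix
\ref{app:gen} is the usual bias--variance decomposition \cite{BLLT,HMRT}. The
closest argument is that of Chinot and Lerasle \cite[Lemma 1]{CL} for the linear
model, where the noise also enters only through its Euclidean norm. The
observation that a monotonic link can be inverted, turning interpolation into a
linear problem, appears for instance in Shamir \cite{Sh}. What we add to these is
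Lemma \ref{lem:key}, which derives the existence and the size of the inverted
noise from Assumption \ref{as:curv}. The counterexample places the familiar risk
peak at the interpolation threshold inside a space of much larger dimension; for
this peak, and for the way omitted signal acts as noise, see Belkin, Hsu and Xu
\cite[Theorem 1]{BHX}. Our use of exchangeability is a variant of the leverage
score argument of Mourtada \cite[Section 2.2]{M}.

\section{Conclusion and perspectives}

In the overparametrised ridge function model, the non-linearity can be removed
one observation at a time, at the price of a factor $L/\delta$ on the noise. The
generalisation bound then follows from linear algebra and a subGaussian tail
estimate. The dependence on $\kappa$ cannot be avoided in the worst case. Under
stronger assumptions on the design, it would be natural to combine Lemma
\ref{lem:key} with linear bounds that allow arbitrary noise and use the whole
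spectrum of $A$, such as those of \cite{CL}.

\begin{thebibliography}{10}

\bibitem{BLLT} P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler.
Benign overfitting in linear regression.
\emph{Proc. Natl. Acad. Sci. USA}, 117(48):30063--30070, 2020.

\bibitem{BHMM} M.~Belkin, D.~Hsu, S.~Ma and S.~Mandal.
Reconciling modern machine-learning practice and the classical bias--variance
trade-off. \emph{Proc. Natl. Acad. Sci. USA}, 116(32):15849--15854, 2019.

\bibitem{BHX} M.~Belkin, D.~Hsu and J.~Xu.
Two models of double descent for weak features. arXiv:1903.07571.

\bibitem{CC} E.~Caron and S.~Chr\'etien.
A finite sample analysis of generalisation for minimum norm interpolators in the
ridge function model with random design. arXiv:2007.12882. Also listed as
\emph{A finite sample analysis of the benign overfitting phenomenon for ridge
function estimation}.

\bibitem{CL} G.~Chinot and M.~Lerasle.
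On the robustness of the minimum $\ell_2$ interpolator. arXiv:2003.05838.

\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani.
Surprises in high-dimensional ridgeless least squares interpolation.
arXiv:1903.08560.

\bibitem{M} J.~Mourtada.
Exact minimax risk for linear least squares, and the lower tail of sample
covariance matrices. arXiv:1912.10754.

\bibitem{Neu} J.~W. Neuberger.
The continuous Newton's method, inverse functions, and Nash--Moser.
\emph{Amer. Math. Monthly}, 114(5):432--437, 2007.

\bibitem{Sh} O.~Shamir.
The implicit bias of benign overfitting.
In \emph{Proceedings of the 35th Conference on Learning Theory}, 2022.

\bibitem{V} R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}, pages 210--268.
Cambridge University Press, 2012. arXiv:1011.3027.

\end{thebibliography}

\appendix

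\section{Proof of Theorem \ref{thm:dist}}\label{app:dist}

\subsection{A technical lemma}

We record a standard estimate with explicit constants.

\begin{lem}\label{lem:mgf}
If $\|\zeta\|_{\psi_2}\le K$, then
$\mathbb E\exp\big(\zeta^2/(9K^2)\big)\le\sqrt e$.
\end{lem}
\begin{proof}
For integers $k\ge1$ we have $\mathbb E\zeta^{2k}\le(2kK^2)^k$ and
$k!\ge e(k/e)^k$. Expanding the exponential, the expectation is at most
$1+e^{-1}\sum_{k\ge1}(2e/9)^k=1+2/(9-2e)<1.6<\sqrt e$.
\end{proof}

\subsection{Key lemma}

\begin{lem}\label{lem:key}
Let Assumption \ref{as:f} hold. For $u,y\in\mathbb R$, put
\[
  g(s)=y-f(u+s),\qquad h(s)=\ell'(g(s))\,f'(u+s).
\]
Suppose that $h$ is differentiable with $|h'|\ge\delta$ on $[-R,R]$, and that
$2L|g(0)|<\delta R$. Then $g$ has a zero $\xi$ with $|\xi|\le L|g(0)|/\delta$.
\end{lem}
\begin{proof}
Assumption \ref{as:f} gives $|h|\le L|g|$. By the mean value theorem,
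\begin{align}\label{eq:mvt}
  \delta|s|\le|h(s)-h(0)|\le L\big(|g(s)|+|g(0)|\big)
  \qquad\text{for }|s|\le R .
\end{align}
Suppose that $g$ has no zero in $[-R,R]$. Since $g$ is continuous and monotonic,
$|g|$ is then monotonic on this interval, so $|g(s)|\le|g(0)|$ at one of the
endpoints $s=\pm R$. At that endpoint \eqref{eq:mvt} gives
$\delta R\le2L|g(0)|$, a contradiction. Hence $g$ has a zero $\xi\in[-R,R]$, and
\eqref{eq:mvt} at $s=\xi$ is the required bound.
\end{proof}

\subsection{End of the proof}

By Markov's inequality, independence and Lemma \ref{lem:mgf},
\[
  \mathbb P\big(\|\varepsilon\|_2\ge3K_\varepsilon\sqrt n\big)
  \le e^{-n}\prod_{i=1}^n\mathbb E\exp\big(\varepsilon_i^2/(9K_\varepsilon^2)\big)
  \le e^{-n/2}.
\]
So the event
\[
  \mathcal E=\big\{s_n(Z\Pi)\ge\rho\big\}\cap
  \big\{\|\varepsilon\|_2<3K_\varepsilon\sqrt n\big\}
\]
has probability at least $1-q-e^{-n/2}$. We work on $\mathcal E$.

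Fix $i\le n$. We apply Lemma \ref{lem:key} with $u=X_i^\top\theta^*$, $y=Y_i$ and
$R=r\rho$. As $\theta$ ranges over the set in Assumption \ref{as:curv},
$A^\top(\theta-\theta^*)$ fills the ball of radius $r$ in the range of $\Pi$.
Since $\|\Pi Z_i\|_2\ge s_n(Z\Pi)\ge\rho$, the number
$s=X_i^\top(\theta-\theta^*)=(\Pi Z_i)^\top A^\top(\theta-\theta^*)$ takes every
value in $[-R,R]$. The quantity bounded below in Assumption \ref{as:curv} is
$|h'(s)|$, so $|h'|\ge\delta$ on $[-R,R]$. Also $g(0)=\varepsilon_i$, and
$2L|\varepsilon_i|<6LK_\varepsilon\sqrt n\le\delta R$ by \eqref{eq:r}. The lemma
therefore provides $\xi_i$ with
\[
  f(X_i^\top\theta^*+\xi_i)=Y_i,\qquad|\xi_i|\le L|\varepsilon_i|/\delta .
\]

Let $\xi=(\xi_1,\ldots,\xi_n)^\top$ and $d=(Z\Pi)^\dagger\xi$. The vector $d$ lies
in the range of $\Pi$, so $d=A^\top(\hat\theta-\theta^*)$ for some $\hat\theta$.
Since $Z\Pi$ has rank $n$, we have $X(\hat\theta-\theta^*)=Z\Pi d=\xi$, so
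$\hat\theta$ is an interpolator. Finally,
\[
  \|d\|_2\le\frac{\|\xi\|_2}{\rho}
  \le\frac{3LK_\varepsilon\sqrt n}{\delta\rho}\le\frac r2 .
\]
This proves Theorem \ref{thm:dist}. \qed

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

\subsection{First part of the proof: projection}

We work on $\mathcal E$, with $\hat\theta$ as above. Since $f$ is injective, the
interpolators form the affine space $\hat\theta+\ker X$. Hence
$\hat\theta^\circ=P\hat\theta$, where $P$ is the orthogonal projection onto
$(\ker X)^\perp=\operatorname{span}(X_1,\ldots,X_n)$.

Let $Q$ be the orthogonal projection onto the range of $A$. Then $PQ=P$ and
$A^\top Q=A^\top$, so
\[
  \nu:=A^\top(\hat\theta^\circ-\theta^*)
  =A^\top PQ(\hat\theta-\theta^*)-A^\top(I_p-P)Q\theta^* .
\]
The projections $P$ and $I_p-P$ are contractions, and
$s_1(A)\|Qx\|_2\le\kappa\|A^\top x\|_2$ for every $x$. With
$D=K_Z\|A^\top\theta^*\|_2+r$, it follows that
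\begin{align}\label{eq:nu}
  \|\nu\|_2\le\kappa\big(r/2+\|A^\top\theta^*\|_2\big)\le\sqrt2\,\kappa D .
\end{align}
The last step uses $\sqrt2K_Z\ge1$, which holds because the marginals of $Z_i$
have second moment $1$.

\subsection{Final step of the proof: the test point}

Condition on a training sample in $\mathcal E$. Then $\nu$ is fixed, and
\eqref{eq:nu} gives $\|Z_{n+1}^\top\nu\|_{\psi_2}\le\sqrt2K_Z\kappa D$. By Lemma
\ref{lem:mgf} and Markov's inequality, the conditional probability that
$|Z_{n+1}^\top\nu|>tD$ is at most
\[
  \sqrt e\,\exp\Big(-\frac{t^2}{18K_Z^2\kappa^2}\Big).
\]
Since $\Delta\le C_{f'}|Z_{n+1}^\top\nu|$, $\sqrt e<2$ and
$\mathbb P(\mathcal E^c)\le q+e^{-n/2}$, Theorem \ref{thm:gen} follows. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

We choose $t_0$, then $n$, then $\lambda$, and finally let $p\to\infty$. All the
estimates are uniform in $\eta\le\lambda/\sqrt p$.

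\subsection{The announced bound}

Choose $t_0$ with $e^{-c_{K_Z}t_0^2}+e^{-t_0^2/2}\le\gamma/2$. In both models
$t\ge t_0$ for large $p$, and $K_\varepsilon\kappa_n(A)\le1$. In (b) we also have
$K_\varepsilon\kappa=1$. In every case under consideration, therefore,
\[
  \limsup_{p\to\infty}F\le\frac\gamma2+e^{-n/2}+e^{-cC'^2n}
  +2n^{-(1-\alpha)^2/(8K_Z^2C'^2)} .
\]
This is less than $\gamma$ for all $n$ at least some $n_0\ge2$.

Write $Y=(Y_1,\ldots,Y_n)^\top$ and
$Y_{n+1}=X_{n+1}^\top\theta^*+\varepsilon_{n+1}$. The prediction is
\[
  X_{n+1}^\top\hat\theta^\circ=b^\top Y,\qquad b=(XX^\top)^{-1}XX_{n+1}.
\]
In (a), $\Delta=|b^\top Y|$, $\varepsilon_{n+1}=Y_{n+1}$ and
$tr\to6\sqrt C/(1-\alpha)$. In (b), $\Delta=|b^\top Y-Y_{n+1}|$,
$\|A^\top\theta^*\|_2=1$ and $tr\to0$. So in both models, for large $p$,
inequality \eqref{eq:CC} implies
\begin{align}\label{eq:implied}
  |b^\top Y|\le|Y_{n+1}|+M,\qquad M=1+t_0K_Z+\frac{6\sqrt C}{1-\alpha}.
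\end{align}
Note that $M$ does not depend on $n$.

\subsection{The square system}

Let $W$ be the $n\times n$ matrix with rows $w_1^\top,\ldots,w_n^\top$. It is
almost surely invertible. Put $b_0=(WW^\top)^{-1}Ww_{n+1}$, so that
$W^\top b_0=w_{n+1}$. Up to sign, $a=(b_0,-1)/\sqrt{1+\|b_0\|_2^2}$ is the only
unit vector with $\sum_{i=1}^{n+1}a_iw_i=0$. The $w_i$ are exchangeable, hence so
are the $a_i^2$, and
\[
  \mathbb E\,\frac1{1+\|b_0\|_2^2}=\mathbb E\,a_{n+1}^2=\frac1{n+1}.
\]
Thus $\|b_0\|_2\to\infty$ in probability as $n\to\infty$. Let $G,G'$ be standard
Gaussian variables, independent of each other and of $b_0$. Fix $n\ge n_0$ such
that
\[
  \mathbb P\big(\|b_0\|_2\,|G|\le|G'|+M+1\big)<\gamma/2 .
\]

In both models $Y_1,\ldots,Y_{n+1}$ are i.i.d., have second moment $1$, are
independent of the $w_i$, and do not depend on $\eta$. In (a) they are standard
Gaussian. In (b), $Y_i$ is the last coordinate of $v_i$. It converges in law to a
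standard Gaussian as $p\to\infty$, as one sees by writing $v_i$ as a normalised
Gaussian vector and using the law of large numbers. The law of $b_0$ does not
depend on $p$, so $(b_0^\top Y,Y_{n+1})$ converges in law to $(\|b_0\|_2G,G')$. By
the portmanteau theorem for closed sets, for large $p$,
\begin{align}\label{eq:b0}
  \mathbb P\big(|b_0^\top Y|\le|Y_{n+1}|+M+1\big)\le\gamma/2 .
\end{align}

\subsection{End of the proof}

For all $i,j\le n+1$,
\[
  |X_i^\top X_j-w_i^\top w_j|=\eta^2|v_i^\top v_j|\le\eta^2p\le\lambda^2 .
\]
Thus $XX^\top$ and $XX_{n+1}$ differ entrywise by at most $\lambda^2$ from
$WW^\top$ and $Ww_{n+1}$. Matrix inversion is continuous at $WW^\top$, so
$\|b-b_0\|_2\le\omega_\lambda$, where $\omega_\lambda\in[0,\infty]$ depends only
on $\lambda$ and the $w_i$, and tends to $0$ almost surely as $\lambda\to0$.
Markov's inequality, conditionally on the $w_i$, gives
\[
  \mathbb P\big(|(b-b_0)^\top Y|>1\big)
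  \le\mathbb P\big(\omega_\lambda\|Y\|_2>1\big)
  \le\mathbb E\min(1,n\omega_\lambda^2).
\]
The right-hand side does not depend on $p$ or $\eta$. By dominated convergence we
can fix $\lambda>0$ for which it is at most $\gamma/2$. Together with
\eqref{eq:b0}, this shows that \eqref{eq:implied}, and hence \eqref{eq:CC}, has
probability at most $\gamma$ for large $p$. \qed

\section{A classical bound on the least singular value}

The following is the lower bound of \cite[Theorem 5.58]{V}, applied to $Z^\top$.

\begin{theo}\label{thm:V}
Let $n\le p$, and let $Z$ be an $n\times p$ matrix with independent rows
$Z_i^\top$ such that $\mathbb E[Z_iZ_i^\top]=I_p$, $\|Z_i\|_{\psi_2}\le K_Z$ and
$\|Z_i\|_2=\sqrt p$ almost surely. There are constants $C_{K_Z},c_{K_Z}>0$,
depending only on $K_Z$, such that for every $u\ge0$,
\[
  \mathbb P\big(s_n(Z)<\sqrt p-C_{K_Z}\sqrt n-u\big)\le2\exp(-c_{K_Z}u^2).
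\]
\end{theo}

\end{document}
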